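\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ez}{\mathbf{e}_0}

\begin{document}
\title{\bf Robust equilibrium strategies with skewness and higher moments: sharp existence conditions and uniqueness among smooth feedback strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study time-consistent investment with deterministic market coefficients for an ambiguity-averse investor who weighs finitely many central moments of terminal wealth, each scaled by current wealth. For three moments, Kang, Huang, Hu and Yang stated that a robust equilibrium exists on every horizon. We show that in every constant market with a positive interest rate and a nonzero risk premium it exists only below a finite critical horizon, which we estimate. For any number of moments, an equilibrium exists on every horizon and in every market, negative rates being allowed, if and only if an explicit polynomial in two variables is positive. With positive weights $\gamma,\phi,\psi$ on variance, skewness and kurtosis, this condition is $\phi^2<\frac{3}{64}(51\sqrt{17}-43)\gamma\psi$. If the interest rate changes sign finitely many times, the equilibrium investment strategy is unique. Uniqueness and nonexistence are proved among all feedback strategies whose portfolio proportions are continuous in time and bounded together with their derivatives in log-wealth. Linearity in wealth is not assumed.
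\end{abstract}

\section{Introduction}
A mean-variance plan that is optimal today need not be optimal tomorrow. Following Strotz \cite{Strotz}, one therefore looks for an equilibrium of the game among the investor's successive selves. Basak and Chabakauri \cite{BC} found one for constant risk aversion. Bj\"ork, Murgoci and Zhou \cite{BMZ} took risk aversion inversely proportional to wealth and obtained an equilibrium that is linear in wealth, with a coefficient given by an integral equation.

Two extensions of the latter model are relevant here. Mu, Tian and Yang \cite{Mu} added a wealth-dependent reward for skewness. Pun \cite{Pun} added model uncertainty, with a state-dependent entropy penalty in the spirit of Maenhout \cite{Maenhout}. Kang, Huang, Hu and Yang \cite{KHHY} combined the two. Their main result \cite[Theorems 4.1 and 4.2]{KHHY} asserts that the resulting integral equation can be solved on any horizon and yields a robust equilibrium. However, the a priori estimates in their proof presuppose a solution on the whole interval. The positivity of the ambiguity penalty is checked only numerically \cite[Remark 4.3]{KHHY}, and equilibria that are nonlinear in wealth are not discussed.

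To our knowledge, other work does not settle these points. The closest is that of Liang, Wang and Xia \cite{LWX}, who prove existence and uniqueness among deterministic portfolio proportions for a broad class of preferences, with zero interest and no ambiguity. They assume that the criterion has a negative derivative in the log-variance everywhere, and their general existence theorem also needs a bound on the right-hand side of the integral equation. The first assumption fails for the mean-variance-skewness criterion. Wang, Liu, Bensoussan, Yiu and Wei \cite{WLBYW} give verification theorems for arbitrary moments. In the models they solve, the equilibrium depends neither on wealth nor on the odd moments. Uniqueness without an ansatz is known for open-loop equilibria of linear-quadratic problems \cite{HJZ}. For feedback equilibria with controlled diffusion, L\"u, Ma and Wang \cite{LMW} recently proved global well-posedness when the diffusion is uniformly elliptic and the cost depends on the initial time. In our problem the criterion depends on the initial wealth and is nonlinear in expectations, and the diffusion vanishes whenever the risky position does.

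We keep the market and the ambiguity penalty of \cite[Section 4]{KHHY}, allow any number of moments, and work with the smooth bounded feedback rules of Definition \ref{def:reg}. We obtain three results.

First, suppose that the interest rate changes sign finitely many times. Then a robust equilibrium exists exactly when an explicit polynomial $D$ stays positive along the solution of a three-dimensional ordinary differential equation, and the investment strategy is unique (Theorems \ref{thm:ode} and \ref{thm:main}). Special cases are the criteria of \cite{BMZ,Mu}. The proof borrows a frequency-dependent regularization from weakly hyperbolic equations \cite{CJS} and an interpolation argument from Nash--Moser theory \cite{Hamilton}.

Second, equilibria exist in all markets and on all horizons if and only if $D$ is positive on its whole domain (Theorem \ref{thm:all}). This is the monotonicity assumption of \cite{LWX}. For moment criteria it is thus necessary, and it is sufficient without a growth bound and under any level of ambiguity aversion. For four moments we compute the sharp constant.

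Third, if the highest moment is rewarded, then every constant market with a positive interest rate and a nonzero risk premium has a finite critical horizon (Theorem \ref{thm:crit}). Hence \cite[Theorem 4.1]{KHHY} is false as stated, and we determine when the conclusion of \cite[Theorem 4.2]{KHHY} holds. For three moments, the critical horizon has order $\log(1/\phi)$ for a small skewness weight $\phi$ and order $1/\phi$ for a large one.

Section 2 describes the model and Section 3 the equilibrium. Section 4 states the results, Section 5 evaluates them in the market used in \cite{KHHY}, and Section 6 concludes. The proofs are in the appendices.

\section{Problem formulation}
Fix a horizon $T>0$ and an $M$-dimensional Brownian motion $W^S$ under a reference measure $\mathbb{P}$. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Model assumptions}
A \emph{market} consists of continuous deterministic functions on $[0,T]$: an interest rate $r_t\in\R$, expected returns $\mu_t\in\R^M$ and an invertible volatility matrix $\sigma_t$. Put $\lambda_t=\sigma_t^{-1}(\mu_t-r_t\mathbf 1)$. For uniqueness and nonexistence we use the following condition, which holds for every constant rate and every nonnegative rate.
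\begin{itemize}
\item[(H)] $[0,T]$ is a finite union of intervals on each of which $r\ge0$ or $r\le 0$.
\end{itemize}
Write $w>0$ for current wealth and $x=\log w$. We describe the amounts $u$ held in the risky assets by the exposure $p(t,x)=\sigma_t^\top u/w$. An alternative measure $\Q$ is given by a bounded Girsanov kernel $q(t,x)$, so that $W^{S,\Q}=W^S-\int q\dd t$ is a $\Q$-Brownian motion. Wealth then follows
\begin{equation}\label{wealth}
\mathrm{d}W_t=W_t\big[r_t+p\cdot(\lambda_t+q)\big]\dd t+W_t\,p\cdot\mathrm{d}W_t^{S,\Q},
\end{equation}
where $p$ and $q$ are evaluated at $(t,\log W_t)$.

\subsection{Ambiguity-averse investor under higher-moment preference}
Fix $n\ge2$ and real weights $a_2,\dots,a_n$ with $a_2>0$ and $a_n\ne0$. The investor maximizes over $p$, and nature minimizes over $q$, the criterion
\begin{equation}\label{J}
J(t,w;p,q)=\E^\Q_{t,w}[W_T]-\sum_{j=2}^n\frac{a_j}{j\,w^{j-1}}\E^\Q_{t,w}\Big[\big(W_T-\E^\Q_{t,w}[W_T]\big)^j\Big]+\E^\Q_{t,w}\Big[\int_t^T\frac{|q|^2}{2\xi\,\Phi(s,W_s)}\dd s\Big].
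\end{equation}
Here $\xi>0$ is the ambiguity aversion and $\Phi$ is the ambiguity preference function, which we write as $1/\Phi(t,w)=w\,b(t,\log w)$ with $b\ge0$. We also allow $\xi=0$, meaning that only $q=0$ is available and the last term is absent. Set
\[
\theta_t=\frac{|\lambda_t|^2}{(1+\xi)^2}.
\]

\begin{remark}
The mean-variance-skewness criterion of \cite[Section 4]{KHHY} is the case $n=3$, $(a_2,a_3)=(\gamma,-\phi)$ with $\gamma,\phi>0$. For $\xi=0$ it is the criterion of \cite{Mu}. The case $n=2$ appears in \cite{Pun} and, for $\xi=0$, in \cite{BMZ}.
\end{remark}

\section{Robust equilibrium investment strategy}
\begin{defn}\label{def:reg}
A function on $[0,T]\times\R$ is regular if it and all its $x$-derivatives are bounded and jointly continuous. A triple $(p,q,b)$ is admissible if its components are regular and $b\ge0$.
\end{defn}

Under an admissible triple, wealth is positive and has moments of all orders. Define $m=(m_0,\dots,m_n)$ by
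\[
m_j(t,x)=w^{-j}\E^\Q_{t,w}[W_T^j]\quad(1\le j\le n),
\]
and by letting $w\,m_0(t,x)$ be the last term of \eqref{J}. Then $J=w\Psi(m)$, where
\[
\Psi(m)=m_0+m_1-\sum_{j=2}^n\frac{a_j}{j}\Big[(-m_1)^j+\sum_{i=1}^j\binom ji m_i(-m_1)^{j-i}\Big].
\]
Let $E=\operatorname{diag}(1,1,2,\dots,n)$, $A=\partial_x+E$ and $\ez=(1,0,\dots,0)$, and put
\begin{equation}\label{ND}
\cN=\nabla\Psi(m)\cdot Am,\qquad \cD=-\nabla\Psi(m)\cdot A(A-1)m .
\end{equation}
In the notation of \cite{KHHY}, $\delta_1=\cN$ and $\delta_2=-\cD/w$.

\begin{lemma}\label{lem:spike}
Let $(p,q,b)$ be admissible. Then $m$ is regular, continuously differentiable in $t$, and solves
\begin{equation}\label{linpde}
\partial_tm+\big[r+p\cdot(\lambda+q)\big]Am+\tfrac12|p|^2A(A-1)m+\frac{b|q|^2}{2\xi}\ez=0,\qquad m(T,\cdot)=(0,1,\dots,1).
\end{equation}
Let $J^\varepsilon$ be the criterion at $(t,w)$, $t<T$, when $(p,q)$ is replaced on $[t,t+\varepsilon)$ by a regular pair $(\tilde p,\tilde q)$ and $b$ is unchanged. Then
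\[
\Delta(t,w;\tilde p,\tilde q):=\lim_{\varepsilon\downarrow0}\frac{J^\varepsilon-J}{\varepsilon}=w\big[\cH(\tilde p,\tilde q)-\cH(p,q)\big],\qquad
\cH(p,q):=\cN\,p\cdot(\lambda+q)-\tfrac12\cD|p|^2+\frac{b|q|^2}{2\xi},
\]
with all functions evaluated at $(t,x)$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

As in \cite{Pun,KHHY}, each self moves first and nature responds, and the ambiguity preference function is $\Phi=-\delta_2/\delta_1^2$, which must be positive.

\begin{defn}\label{def:eq}
An admissible triple $(p,q,b)$ is a robust equilibrium if, for all $t\in[0,T)$ and $w>0$,
\begin{itemize}
\item[(i)] $\inf_{\tilde q}\Delta(t,w;p,\tilde q)=0$, and $\inf_{\tilde q}\Delta(t,w;\tilde p,\tilde q)\le0$ for every regular $\tilde p$;
\item[(ii)] $\cD>0$ and $b=\cN^2/\cD$.
\end{itemize}
Its value function is $V(t,w)=J(t,w;p,q)$.
\end{defn}

Condition (ii) permits $\Phi=+\infty$ where $\delta_1=0$, so the risky position may pass through zero. For $\xi=0$ it is the strict second-order condition; see Remark \ref{rem:strict}.

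From now on we use the time to maturity $\tau=T-t$ as the time variable of all functions except $u^*$ and $V$. A prime denotes $\mathrm{d}/\mathrm{d}\tau$.

\begin{lemma}\label{lem:char}
An admissible triple is a robust equilibrium if and only if $\cD>0$ and, with $f=\cN/\cD$,
\begin{equation}\label{pqb}
p=\frac{f\lambda}{1+\xi},\qquad b=f^2\cD,\qquad q=-\frac{\xi\lambda}{1+\xi}\ \text{ wherever } f\ne0 .
\end{equation}
In that case
\begin{equation}\label{pde}
\partial_\tau m=(r+\theta f)Am+\tfrac12\theta f^2A(A-1)m+\tfrac{\xi}{2}\theta f^2\cD\,\ez .
\end{equation}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

The system \eqref{pde} is fully nonlinear, because $f$ depends on $m_{xx}$. It is degenerate where $\theta f=0$.

\section{Robust equilibrium investment strategy in semi-closed form}
If the triple does not depend on $x$, then $W_T/w$ is lognormal. For $y\ge1$ let $Z$ be lognormal with $\E Z=1$ and $\E Z^2=y$, so that $\E Z^j=y^{j(j-1)/2}$. Define the polynomials
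\begin{equation}\label{BD}
B(g,y)=\sum_{j=2}^na_jg^j\,\E[(Z-1)^j],\qquad D(g,y)=\sum_{j=2}^n(j-1)a_jg^j\,\E[Z^2(Z-1)^{j-2}].
\end{equation}
In the region $D>0$ consider
\begin{equation}\label{ode}
\left\{\begin{aligned}
&g'=(r+\theta f)g,\qquad y'=\theta f^2y,\qquad h'=(r+\theta f)h+\tfrac\xi2\theta f^2D(g,y),\\
&f=\frac{h-B(g,y)}{D(g,y)},\qquad g(0)=y(0)=h(0)=1 .
\end{aligned}\right.
\end{equation}
Since $D(g,1)=a_2g^2$, there is a unique maximal solution. We call \eqref{ode} \emph{solvable} if this solution is defined, with $D>0$, on all of $[0,T]$. The first theorem shows that solvability can fail in only one way.

\begin{thm}\label{thm:ode}
In any market, either \eqref{ode} is solvable, or there is $\tau^*\in(0,T]$ such that, as $\tau\uparrow\tau^*$, the functions $g,y,h$ have finite positive limits and $D(g,y)\to0$.
\end{thm}
\begin{proof}See Appendix B.\end{proof}

The next two theorems are the main results.

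\begin{thm}\label{thm:main}
\begin{itemize}
\item[(i)] If \eqref{ode} is solvable, then
\begin{equation}\label{ustar}
u^*(t,w)=\frac{w\,f(T-t)}{1+\xi}(\sigma_t\sigma_t^\top)^{-1}(\mu_t-r_t\mathbf 1),\qquad q^*=-\frac{\xi\lambda}{1+\xi},\qquad b^*=f^2D(g,y)
\end{equation}
defines a robust equilibrium. With $(g,y,h)$ evaluated at $T-t$, its value function is
\[
V(t,w)=w\Big(h-\sum_{j=2}^n\frac{a_j}{j}g^j\,\E[(Z-1)^j]\Big).
\]
\item[(ii)] Assume {\rm(H)}. If \eqref{ode} is solvable, then every robust equilibrium has investment strategy $u^*$, weight $b^*$ and value function $V$, and has $q=q^*$ wherever $f\ne0$. If \eqref{ode} is not solvable, then no robust equilibrium exists.
\end{itemize}
\end{thm}
\begin{proof}See Appendix C.\end{proof}

Where $f=0$, the kernel $q$ affects neither wealth nor the penalty.

\begin{thm}\label{thm:all}
Fix the weights $a_2,\dots,a_n$ and $\xi\ge0$. A robust equilibrium exists for every horizon and every market if and only if
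\begin{equation}\label{pos}
D(g,y)>0\quad\text{for all } g>0,\ y\ge1 .
\end{equation}
If \eqref{pos} fails, then for every $T>0$ there is a market with one risky asset and smooth coefficients that satisfies {\rm(H)} and has no robust equilibrium.
\end{thm}
\begin{proof}See Appendix D.\end{proof}

Condition \eqref{pos} does not involve $\xi$. The market constructed in the proof has a negative interest rate during part of the time. Part (ii) of the next corollary shows that, for four moments, the resulting constant is also optimal in each fixed market.

\begin{cor}\label{cor:kurt}
Let $n=4$ and $(a_2,a_3,a_4)=(\gamma,-\phi,\psi)$ with $\gamma,\phi,\psi>0$, and put
\[
c_*=\frac{3\,(51\sqrt{17}-43)}{64}=7.8411\ldots
\]
\begin{itemize}
\item[(i)] A robust equilibrium exists for every horizon and every market if and only if $\phi^2<c_*\gamma\psi$.
\item[(ii)] Fix $T$, $\xi$ and a market that satisfies {\rm(H)} and has $\lambda\neq0$ at maturity. For every $c>c_*$ there are positive weights with $\phi^2=c\gamma\psi$ for which no robust equilibrium exists.
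\end{itemize}
\end{cor}

\begin{cor}\label{cor:crra}
Let $\rho>0$ and $a_j=(-1)^j\rho(\rho+1)\cdots(\rho+j-2)/(j-1)!$ for $2\le j\le n$. These are the Taylor weights of a utility with constant relative risk aversion $\rho$. A robust equilibrium exists for every horizon and every market if and only if $n$ is even.
\end{cor}
\begin{proof}[Proof of Corollaries \ref{cor:kurt} and \ref{cor:crra}]See Appendix D.\end{proof}

We now turn to criteria that reward the highest moment. In a constant market, \eqref{ode} is autonomous. Let $T^*\in(0,\infty]$ be its maximal existence time. By Theorem \ref{thm:main}, a robust equilibrium exists if and only if $T<T^*$.

\begin{thm}\label{thm:crit}
Let $r>0$ and $\lambda\ne0$ be constant, and let $\xi\ge0$. If $a_n<0$, then $T^*<\infty$. For the mean-variance-skewness criterion, with all parameters except $\phi$ fixed and $\kappa=\phi/\gamma^2$, the following hold.
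\begin{itemize}
\item[(i)] With $G_0=\max\{1,1/\gamma,\xi/2\}$,
\[
T^*\ge\frac{\log(\gamma/(4\phi))}{r+10\,\theta G_0^2},\qquad\text{and}\qquad T^*\le C\log(1/\phi)\ \text{ for all small }\phi .
\]
\item[(ii)] If $\kappa>1/12$ and $\nu_0=1-1/(12\kappa)$, then
\begin{equation}\label{upper}
\frac{1-e^{-rT^*}}{r}\le\frac{\gamma\,e^{1/(8\kappa\nu_0)}}{12\,\kappa\,\theta\,\nu_0^2},
\end{equation}
and $(T^*-\tau)^{1/3}f(\tau)$ has a finite positive limit as $\tau\uparrow T^*$.
\item[(iii)] $T^*\sim\gamma^3/(12\,\theta\phi)$ as $\phi\to\infty$.
\end{itemize}
\end{thm}
\begin{proof}See Appendix E.\end{proof}

\begin{remark}\label{rem:source}
For $n=3$, the functions of \cite{KHHY} are $g_1=g$, $h_1=h$, $h_2=k_1=g^2y$, $h_3=g^3y^3$ and $\delta_3=D$. The denominator of the integral equation there is $D$, which equals $\gamma$ at maturity. So that equation has a continuous solution on $[0,T]$ exactly when \eqref{ode} is solvable. In the markets of Theorem \ref{thm:crit} it has none for $T\ge T^*$, however small $\phi>0$ is.
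\end{remark}

\begin{remark}\label{rem:zero}
The assumption $r>0$ cannot be dropped. For the mean-variance-skewness criterion with $r=0$, $\xi\le1$ and $48\kappa(1+2/\gamma)\le1$, one has $T^*=\infty$; see Appendix E.
\end{remark}

\begin{remark}\label{rem:strict}
Let $\xi=0$. The uniqueness proof uses the equilibrium property only on short intervals where $\cD>0$ holds by continuity. So the investment strategy remains unique if Definition \ref{def:eq}(ii) is omitted. In the setting of Theorem \ref{thm:crit}(ii), nonexistence for $T\ge T^*$ also remains true: at $\tau=T^*$ one has $\cD=0<\cN$, and $\cH$ has no maximizer.
\end{remark}

\section{Numerical examples}
We take the market of \cite[Section 5]{KHHY}: $r=0.05$, $\mu=0.15$, $\sigma=0.25$ and $\xi=1$, so that $\theta=0.04$. The horizon used there is five years. The numbers below come from proved inequalities, and no differential equation is solved numerically.

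First let $\gamma=\phi=1$, the weights of Corollary \ref{cor:crra} for logarithmic utility. Then $\kappa=1$, $\nu_0=11/12$, and the right side of \eqref{upper} is less than $2.85$. Hence $T^*<3.1$. The five-year problem has no robust equilibrium, and the equilibrium leverage tends to infinity as the horizon increases to $T^*$. By Corollary \ref{cor:kurt}, any kurtosis weight $\psi\ge0.128$ restores existence and uniqueness on all horizons.

Next let $\gamma=2$ and $\phi=0.5$, the baseline of \cite{KHHY}. Appendix E shows that $5<T^*<87$. Thus the positivity condition that was checked numerically there does hold for the baseline on five years, but it fails on long horizons. A kurtosis weight $\psi\ge0.016$ removes the restriction.

\section{Conclusions}
For wealth-scaled moment criteria, positivity of the polynomial $D$ is necessary and sufficient for a robust equilibrium to exist in all deterministic markets. Under (H), every regular equilibrium is linear in wealth and the investment strategy is unique. In constant markets with positive interest and a nonzero risk premium, a preference for skewness limits the horizon, while a kurtosis weight above $\phi^2/(c_*\gamma)$ removes the limit. We have not treated non-smooth or unbounded portfolio proportions, random coefficients, or uniqueness for rates that change sign infinitely often.

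\section*{Appendices}
\appendix
\section{Proofs of Lemmas \ref{lem:spike} and \ref{lem:char}}
\begin{proof}[Proof of Lemma \ref{lem:spike}]
We use a standard fact that needs no ellipticity and follows by differentiating the Feynman--Kac formula \cite[Chapter 2, Sections 8--9]{Krylov}. If $p,b_1,b_0,F$ are regular, then
\[
v_t+\tfrac12|p|^2v_{xx}+b_1v_x+b_0v+F=0
\]
with a constant terminal value has a regular solution that is $C^1$ in $t$. Each component of \eqref{linpde} has this form.

Let $m$ be this solution and put $M_j(t,w)=w^{E_{jj}}m_j(t,\log w)$. Under this substitution, $w\partial_w$ and $w^2\partial_w^2$ become $A$ and $A(A-1)$. Wealth has all moments, so It\^o's formula shows that $M_j=\E^\Q_{t,w}[W_T^j]$ for $j\ge1$ and that $M_0$ is the expected penalty. This proves the first assertion.

After the perturbation, $M_j(t,w)$ is replaced by the expectation of $M_j(t+\varepsilon,W_{t+\varepsilon})$ under $(\tilde p,\tilde q)$, plus the expected penalty on $[t,t+\varepsilon)$ when $j=0$. By It\^o's formula and continuity, $m(t,x)$ changes by $\varepsilon$ times the left side of \eqref{linpde} evaluated at $(\tilde p,\tilde q)$, plus $o(\varepsilon)$. Subtract \eqref{linpde} and apply the chain rule to $w\Psi(m)$, noting that $\partial\Psi/\partial m_0=1$. This gives the formula for $\Delta$.
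\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:char}]
Assume Definition \ref{def:eq}(ii). Constants are regular, so condition (i) says that at each point $q$ minimizes $\cH(p,\cdot)$ and $p$ maximizes $\inf_{\tilde q}\cH(\cdot,\tilde q)$.

Let $\xi>0$ and $\cN\ne0$. The unique minimizer of $\cH(\tilde p,\cdot)$ is $-\xi\tilde p/f$, and the minimum is $\cN\,\tilde p\cdot\lambda-\frac12(1+\xi)\cD|\tilde p|^2$. Its unique maximizer is $f\lambda/(1+\xi)$. If $\cN=0$, then $\cH=-\frac12\cD|\tilde p|^2$, so $p=0$ and $q$ is arbitrary. If $\xi=0$, then $\cH=\cN\,\tilde p\cdot\lambda-\frac12\cD|\tilde p|^2$ is maximized at $f\lambda$. This proves \eqref{pqb}, which extends to maturity by continuity.

In all cases $p\cdot(\lambda+q)=\theta f$ and $|p|^2=\theta f^2$, and the penalty term equals $\frac\xi2\theta f^2\cD$. Hence \eqref{linpde} becomes \eqref{pde}.
\end{proof}

\section{Proof of Theorem \ref{thm:ode}}
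Along \eqref{ode}, $g>0$ and $y$ is nondecreasing. The ratio $H=h/g$ satisfies
\begin{equation}\label{H}
H'=\tfrac\xi2\theta f^2D/g\ge0,\qquad\text{so } H\ge1 .
\end{equation}

\emph{Step 1. Estimates for large $y$.} Put $t_j=g^jy^{j(j-1)/2}$. We claim that there are $y_1$ and $C$ such that, for $y\ge y_1$ and all $g>0$,
\begin{align}
a_n>0:&\qquad C^{-1}(t_2+t_n)\le D\le C(t_2+t_n)\quad\text{and}\quad|B|\le CD;\label{big+}\\
a_n<0:&\qquad D>0\ \text{ implies }\ g\le Cy^{-(n+1)/2}\ \text{ and }\ |B|<g.\label{big-}
\end{align}
This is immediate for $n=2$, so let $n\ge3$. Both expectations in \eqref{BD} are polynomials in $y$ with leading term $y^{j(j-1)/2}$. For $2<j<n$ and $\alpha=(j-2)/(n-2)$,
\[
t_j=t_2^{1-\alpha}t_n^{\alpha}\,y^{-(j-2)(n-j)/2}\le y^{-1/2}(t_2+t_n).
\]
Therefore, uniformly in $g$ as $y\to\infty$,
\[
D=a_2t_2+(n-1)a_nt_n+o(t_2+t_n),\qquad B=a_2t_2+a_nt_n+o(t_2+t_n).
\]
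This gives \eqref{big+}. If $a_n<0$ and $D>0$, it gives $t_n\le Ct_2$. Since $t_n/t_2=(gy^{(n+1)/2})^{n-2}$, the bound on $g$ follows. Then $|B|/g\le Cgy\le Cy^{-(n-1)/2}<1$ for large $y$.

\emph{Step 2. The function $y$ is bounded.} Suppose that \eqref{ode} is not solvable, and let $[0,\tau^*)$ be the maximal interval. Assume that $y\to\infty$, and choose $\tau_1$ with $y(\tau_1)\ge y_1$. We work on $[\tau_1,\tau^*)$.

If $a_n<0$, then $f>0$ by \eqref{H} and \eqref{big-}. So $g$ is bounded away from zero, which contradicts \eqref{big-}.

If $a_n>0$, then $|f-h/D|\le C$ by \eqref{big+}, and in particular $f\ge-C$. The function $F=(t_2+t_n)/g$ satisfies
\[
F'=\big[r+\theta f+\theta f^2\big]\frac{t_2}{g}+\Big[(n-1)(r+\theta f)+\frac{n(n-1)}2\theta f^2\Big]\frac{t_n}{g}\ge\theta f^2F-C_1F
\]
for some $C_1\ge0$. Hence $(e^{C_1\tau}F)'\ge\theta f^2F\ge0$, and $F$ is bounded away from zero. By \eqref{H} and \eqref{big+},
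\[
H'\le C\theta f^2F\le C(e^{C_1\tau}F)' .
\]
Integration gives $H\le CF$. So $h/D\le CH/F$ is bounded. Then $f$ is bounded, and so is $y$, a contradiction.

\emph{Step 3.} By Step 2, $\int_0^{\tau^*}\theta f^2\dd\tau<\infty$, and hence $\int_0^{\tau^*}\theta|f|\dd\tau<\infty$. Thus $g$ and $y$ have finite positive limits, and by \eqref{H} so does $h$. If the limit of $D$ were positive, the solution would extend to $\tau^*$, and beyond it if $\tau^*<T$. So the limit is zero. \qed

\section{Proof of Theorem \ref{thm:main}}
Given the maximal solution of \eqref{ode}, define
\[
\bar m_0=h-g,\qquad\bar m_j=g^jy^{j(j-1)/2}\quad(1\le j\le n).
\]
Let $R(v)=\sum_{j=2}^na_jv^j/j$, so that $\Psi(\bar m)=h-\E R(gZ-g)$. Replacing $\bar m$ by $e^{sE}\bar m$ multiplies $g$ and $h$ by $e^s$ and fixes $y$. Differentiating at $s=0$ gives
\[
\nabla\Psi(\bar m)\cdot E\bar m=h-B=:N .
\]
For $i\ge2$, $\partial\Psi/\partial m_i$ at $\bar m$ is the coefficient of $v^i$ in $-R(v-g)$. Hence
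\begin{equation}\label{DR}
-\nabla\Psi(\bar m)\cdot E(E-1)\bar m=g^2\,\E\big[Z^2R_{vv}(gZ-g)\big]=D .
\end{equation}
So \eqref{ND} gives $\cN=N$ and $\cD=D$ for $m=\bar m$. By \eqref{ode}, $\bar m$ is an $x$-independent solution of \eqref{pde}. In particular,
\begin{equation}\label{mbar}
\bar m'=rE\bar m+N\cdot(\text{a continuous vector function of }\tau).
\end{equation}

\begin{proof}[Proof of part (i)]
The triple given by \eqref{ustar} is continuous and independent of $x$, hence admissible. Under it, \eqref{wealth} has drift rate $r+\theta f$ and variance rate $\theta f^2$, and the running penalty is $\frac\xi2\theta f^2D\,W$. So its vector $m$ is $\bar m$. By Lemma \ref{lem:char} it is a robust equilibrium, and $V=w\Psi(\bar m)$.
\end{proof}

For part (ii) we linearize \eqref{pde} at $\bar m$ and show that the linear equation loses only finitely many derivatives, even across zeros of $f$. Assume (H), and fix $\tau_0<T$ in the interval of existence of \eqref{ode}.

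\begin{lemma}\label{lem:log}
There is an interval $I=[\tau_0,\tau_1]$, $\tau_1>\tau_0$, on which \eqref{ode} has a solution and
\[
\int_I\frac{|N'|}{|N|+\varepsilon}\dd\tau\le C\log(2+1/\varepsilon)\qquad\text{for all }\varepsilon>0 .
\]
\end{lemma}
\begin{proof}
Choose $I$ so that $r$ does not change sign on it. Let $X$ be the vector field $Em\cdot\nabla$, and put $Y_j=(X^{j+1}\Psi)(\bar m)$. Then $Y_0=N$. The polynomial $\Psi$ is a sum of eigenfunctions of $X$ with eigenvalues $1,\dots,n$. So $Y_n$ is a linear combination of $Y_0,\dots,Y_{n-1}$ with constant coefficients. By \eqref{mbar}, $Y_j'-rY_{j+1}$ is a continuous multiple of $Y_0$. Hence $Y=(Y_0,\dots,Y_{n-1})$ solves
\[
Y'=(r\mathsf J+\mathsf L)Y,
\]
where $\mathsf J$ has ones on the superdiagonal and zeros elsewhere, and $\mathsf L(\tau)$ is continuous and lower triangular.

For a lower triangular matrix $\mathsf G$ with positive diagonal, let $\mathsf J_{\mathsf G}$ have the entries $\mathsf G_{j+1,j+1}/\mathsf G_{jj}$ in the positions $(j,j+1)$ and zeros elsewhere. Then $\mathsf J\mathsf G-\mathsf G\mathsf J_{\mathsf G}$ is lower triangular. So, after shortening $I$, the equation
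\[
\mathsf G'=\mathsf L\mathsf G+r(\mathsf J\mathsf G-\mathsf G\mathsf J_{\mathsf G}),\qquad \mathsf G(\tau_0)=\mathrm{Id},
\]
has a lower triangular $C^1$ solution on $I$ with positive diagonal. The vector $\tilde Y=\mathsf G^{-1}Y$ satisfies $\tilde Y'=r\mathsf J_{\mathsf G}\tilde Y$. Thus $\tilde Y_{n-1}$ is constant, and $\tilde Y_j'$ is a positive multiple of $r\tilde Y_{j+1}$ for $j<n-1$.

If $\tilde Y_{j+1}$ is monotone on each of finitely many intervals covering $I$, then it changes sign finitely many times, and $\tilde Y_j$ is again piecewise monotone. By downward induction, $\tilde Y_0$ is piecewise monotone. The asserted bound holds for $\tilde Y_0$ by a change of variable on each piece. It holds for $N=\mathsf G_{00}\tilde Y_0$ because $\mathsf G_{00}$ is positive and $C^1$.
\end{proof}

Let $\partial_\tau z=\cL(\tau,\partial_x)z$ be the linearization of \eqref{pde} at $\bar m$. Its coefficients do not depend on $x$. For $k\in\R$, let $\cU(\tau,s;k)$ be the fundamental matrix of $z'=\cL(\tau,ik)z$ in $\mathbb C^{n+1}$.

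\begin{lemma}\label{lem:poly}
There are $C$ and $L$ such that $\|\cU(\tau,s;k)\|\le C(1+|k|)^L$ for all $k\in\R$ and all $s\le\tau$ in $I$.
\end{lemma}
\begin{proof}
We may assume $|k|\ge1$. All constants below are independent of $k$, and $f=N/D$ is the function in \eqref{ode}.

\emph{Step 1. The linear system.} Put
\[
c=\nabla\Psi(\bar m),\qquad \ell=\nabla^2\Psi(\bar m)E\bar m+Ec,\qquad \nu=c\cdot z .
\]
By \eqref{ND}, the variations of $\cN$, $\cD$ and $f$ are
\[
\hat N=ik\nu+\ell\cdot z,\qquad\hat D=k^2\nu+O(|k||z|),\qquad\hat f=(\hat N-f\hat D)/D .
\]
Multiplying $z$ by $\exp(-ik\int(r+\theta f)\dd\tau)$ preserves $|z|$ and removes the transport term. With $\eta=\frac12\theta f^2k^2$, the system becomes
\begin{equation}\label{zeq}
z'=-\eta z+rEz+\theta\hat f\big[E\bar m+fE(E-1)\bar m\big]+\xi\theta\big(f\hat N-\tfrac12f^2\hat D\big)\ez+\theta\,O\big((|f|+f^2|k|)|z|\big).
\end{equation}

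\emph{Step 2. Weighted variables.} Write $z=\alpha E\bar m+v$ with $\alpha=z_1/g$, and set
\[
\beta=\sqrt{f^2+k^{-2}},\quad\omega=\beta|k|\ge1,\quad S=\frac{|\nu|}\beta,\quad P=|\alpha|+\frac{|v|}\beta,\quad\Gamma=\omega^2S+\omega P,\quad\chi=1+\frac{|N'|}{\beta}.
\]
Since $|k|^{-1}\le\beta\le C$, we have $|z|\le CP$ and $S+P\le C|k||z|$. Moreover,
\[
|\hat N|\le\omega S+CP,\qquad\beta|\hat D|+|\hat f|\le C\Gamma,\qquad\eta=\tfrac12\theta(\omega^2-1),\qquad\frac{|\beta'|}\beta\le\frac{|f'|}\beta\le C\chi .
\]
So \eqref{zeq} implies
\[
z'=-\eta z+rEz+\theta\hat fE\bar m+\theta\,O(\beta\Gamma).
\]
We also have $(E\bar m)_1=g$ and $\bar m'=rE\bar m+\theta\,O(|f|)$. It follows that
\[
\alpha'=-\eta\alpha+\theta\hat f+\theta\,O(\beta\Gamma),\qquad v'=-\eta v+rEv+\theta\,O(\beta\Gamma).
\]
Hence, almost everywhere and for some $C_1\ge1$,
\begin{equation}\label{Pineq}
P'\le-\tfrac12\theta\omega^2P+C_1\theta\omega^2S+C(\theta\omega+\chi)P .
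\end{equation}

\emph{Step 3. Two cancellations.} We compute $\nu'=c'\cdot z+c\cdot z'$ from \eqref{zeq}. The term containing $\hat f$ drops out, because
\[
c\cdot\big[E\bar m+fE(E-1)\bar m\big]=N-fD=0 .
\]
Using $c\cdot\ez=1$ and $c'=r\nabla^2\Psi(\bar m)E\bar m+\theta\,O(|f|)$, we obtain
\[
\nu'=-(1+\xi)\eta\nu+r\,\ell\cdot z+\theta\,O\big(\beta\omega(S+P)\big).
\]
Next, $N'=\ell\cdot\bar m'=r\,\ell\cdot E\bar m+O(|f|)$. Therefore
\[
r\,\ell\cdot z=\alpha\big(N'+O(|f|)\big)+O(|v|)=O(\beta\chi P).
\]
Dividing by $\beta$ gives, almost everywhere,
\begin{equation}\label{Sineq}
S'\le-\tfrac12\theta\omega^2S+C(\theta\omega+\chi)(S+P).
\end{equation}

\emph{Step 4.} By \eqref{Pineq} and \eqref{Sineq}, the absolutely continuous function $\Lambda=P+4C_1S$ satisfies
\[
\Lambda'\le\big(-\tfrac14\theta\omega^2+C\theta\omega+C\chi\big)\Lambda\le C\chi\Lambda .
\]
Since $\beta\ge C^{-1}(|N|+|k|^{-1})$, Lemma \ref{lem:log} gives $\int_I\chi\dd\tau\le C\log(2+|k|)$. Gronwall's inequality and $C^{-1}|z|\le\Lambda\le C|k||z|$ complete the proof.
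\end{proof}

\begin{proof}[Proof of part (ii)]
Let $m$ belong to a robust equilibrium. Let $\tau^*$ be as in Theorem \ref{thm:ode}, with $\tau^*=T$ in the solvable case. Let $\tau_0$ be the supremum of the $\tau<\tau^*$ such that $m=\bar m$ on $[0,\tau]\times\R$. Suppose that $\tau_0<\tau^*$, and take $I$ from Lemma \ref{lem:log}. Write $\|\cdot\|_l$ for the norm of $C_b^l(\R)$.

Put $z=m-\bar m$. By \eqref{linpde}, $\|z(\tau)\|_l\le C_l(\tau-\tau_0)$ on $I$ for every $l$. After shortening $I$, the segments joining $(\bar m,0,0)$ to $(m,m_x,m_{xx})$ lie in a compact set on which $\cD>0$. There the right side of \eqref{pde} is a smooth function of $(m,m_x,m_{xx})$. Taylor's formula gives
\[
\partial_\tau z=\cL(\tau,\partial_x)z+Q,\qquad z(\tau_0)=0,\qquad\|Q(\tau)\|_l\le C_l\|z(\tau)\|_{l+2}^2 .
\]
Take Fourier transforms in $x$, in the sense of distributions. The matrix $\cU$ is smooth in $k$, so Duhamel's formula
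\[
\mathcal Fz(\tau)=\int_{\tau_0}^\tau\cU(\tau,s;\cdot)\,\mathcal FQ(s)\dd s
\]
holds against compactly supported test functions. By Lemma \ref{lem:poly} and the identity
\[
\partial_k\cU(\tau,s;k)=\int_s^\tau\cU(\tau,s_1;k)\,\partial_k[\cL(s_1,ik)]\,\cU(s_1,s;k)\dd s_1,
\]
both $\cU$ and $\partial_k\cU$ grow at most polynomially in $k$. For a large integer $l$, the functions $(1+k^2)^{-l}\cU(\tau,s;k)$ are therefore bounded in $H^1(\R)$. By Plancherel's theorem and the Cauchy--Schwarz inequality, they are the Fourier transforms of kernels $K_{\tau,s}$ that are bounded in $L^1(\R)$. Thus
\[
z(\tau)=\int_{\tau_0}^\tau K_{\tau,s}*(1-\partial_x^2)^lQ(s)\dd s .
\]
The Landau--Kolmogorov inequality $\|z\|_j^2\le C_j\|z\|_0\|z\|_{2j}$ now yields
\[
\|z(\tau)\|_0\le C\int_{\tau_0}^\tau\|z(s)\|_{2l+2}^2\dd s\le C\int_{\tau_0}^\tau\|z(s)\|_0\|z(s)\|_{4l+4}\dd s\le C\int_{\tau_0}^\tau\|z(s)\|_0\dd s .
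\]
So $z=0$ on $I$, contrary to the definition of $\tau_0$. Hence $m=\bar m$ on $[0,\tau^*)\times\R$.

In the solvable case, the assertion follows from Lemma \ref{lem:char} and continuity. Otherwise Theorem \ref{thm:ode} and continuity give $\cD=0$ at $t=T-\tau^*\in[0,T)$, which contradicts Definition \ref{def:eq}.
\end{proof}

\section{Proofs of Theorem \ref{thm:all} and its corollaries}
\begin{proof}[Proof of Theorem \ref{thm:all}]
Under \eqref{pos}, the second alternative of Theorem \ref{thm:ode} is impossible, so Theorem \ref{thm:main}(i) gives an equilibrium.

Conversely, let $D(g_0,y_0)\le0$ with $g_0>0$ and $y_0\geq1$. Then $y_0>1$. Choose $g_1\in(0,\min\{1,g_0\})$ so small that $D(g_1,y)>0$ and $B(g_1,y)\le g_1/2$ for $1\le y\le y_0$. We take $\sigma=1$ and $\mu=r+\lambda$. On each third of the $\tau$-interval $[0,T]$, we define smooth functions $r$ and $\lambda$ supported in its interior.

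On the first third, let $\lambda=0$ and $r\le0$ with $\int r\dd\tau=\log g_1$. At its end, $(g,y,h)=(g_1,1,g_1)$.

For the second third, solve
\[
\frac{\mathrm dy}{\mathrm ds}=f^2y,\qquad\frac{\mathrm dh}{\mathrm ds}=\tfrac\xi2f^2D(g_1,y),\qquad f=\frac{h-B(g_1,y)}{D(g_1,y)},\qquad(y,h)|_{s=0}=(1,g_1).
\]
While $y\le y_0$, the function $f$ is bounded below by a positive constant, and $\mathrm dh/\mathrm dy=\xi D/(2y)$ is bounded. So $y$ reaches $y_0$ at a finite $s_0$. Choose $\lambda$ with $\int\theta\dd\tau=s_0$, put $s(\tau)=\int_{T/3}^\tau\theta$, and let $r=-\theta f(s(\tau))\le0$. Then the solution of \eqref{ode} keeps $g=g_1$ and arrives at $y=y_0$.

On the last third, let $\lambda=0$ and $r\ge0$ with $\int r\dd\tau=\log(g_0/g_1)$. If \eqref{ode} were solvable, it would end at $(g_0,y_0)$, where $D\le0$. So it is not solvable. The market satisfies (H), and Theorem \ref{thm:main}(ii) applies.
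\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kurt}]
(i) Here
\[
\frac{D(g,y)}{g^2y}=\gamma-2\phi(y^2-1)g+3\psi(y^5-2y^2+1)g^2 .
\]
For fixed $y>1$, this is positive for all $g>0$ if and only if
\[
\frac{\phi^2}{3\gamma\psi}<\frac{y^5-2y^2+1}{(y^2-1)^2}=1+\frac{y^4}{(y-1)(y+1)^2}.
\]
The logarithmic derivative of the last fraction is $(y^2+y-4)/(y(y^2-1))$. So the right side is minimized at $y_*=(\sqrt{17}-1)/2$. Using $y_*^2=4-y_*$, its minimum is
\[
1+\frac{20-9y_*}{3y_*-1}=\frac{51\sqrt{17}-43}{64}=\frac{c_*}3 .
\]
Now apply Theorem \ref{thm:all}.

(ii) Take positive weights with $\phi^2=c\gamma\psi$. Then $D(g_0,y_*)<0$ for some $g_0>0$. Replacing $(\phi,\psi)$ by $(g_0\phi,g_0^2\psi)$ preserves $c$ and allows us to assume $g_0=1$. Fix $\delta>0$ such that $D(g,y_*)<0$ for $|\log g|\le\delta$.

Multiply all three weights by a small $\varepsilon>0$. This preserves $c$ and multiplies $B$ and $D$ by $\varepsilon$. Suppose that \eqref{ode} is solvable. As long as $|\log g|\le\delta$ and $y\le y_*$, the inequality $h\ge g$ gives $f\ge1/(C\varepsilon)$. On that interval $\int\theta f^2\le\log y_*$, so $\int\theta=O(\varepsilon^2)$ and $\int\theta f=O(\varepsilon)$. Since $\theta>0$ near $\tau=0$, the solution leaves this rectangle at a time $O(\varepsilon^2)$, with $\log g=O(\varepsilon)$. It must therefore leave through $y=y_*$, where $D<0$. This is a contradiction, and Theorem \ref{thm:main}(ii) applies.
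\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:crra}]
If $n$ is odd, then $a_n<0$, and \eqref{pos} fails by \eqref{big-}. Let $n$ be even. The function $R_{vv}$ in \eqref{DR} is the Taylor polynomial of degree $n-2$ of $\rho(1+v)^{-\rho-1}$ at zero. For $v\le0$, all its terms are nonnegative and the first is positive. For $v>0$, the Lagrange remainder is negative, so $R_{vv}(v)>\rho(1+v)^{-\rho-1}>0$. Thus \eqref{DR} gives \eqref{pos}.
\end{proof}

\section{Proof of Theorem \ref{thm:crit}}
\emph{Step 1. Finiteness.} Let $a_n<0$ and suppose $T^*=\infty$. If $y\to\infty$, then eventually $f>0$ by \eqref{H} and \eqref{big-}. So $g$ is eventually increasing, contrary to \eqref{big-}. Hence $y\uparrow y_\infty<\infty$, and $y_\infty>1$ because $f(0)=1/a_2$. By the Cauchy--Schwarz inequality,
\[
\log g(\tau)\ge r\tau-\sqrt{\theta\tau\log y_\infty}\to\infty .
\]
Therefore $D/g^n$ converges to $(n-1)a_n\E[Z^2(Z-1)^{n-2}]$, evaluated at $y_\infty$.

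This expectation is positive. For even $n$ this is clear. For odd $n$, note that $\log Z$ is normal with mean $\frac32\log y_\infty>0$ under the measure with density $Z^2/y_\infty$. The function $F(v)=(e^v-1)^{n-2}$ is strictly increasing and satisfies $F(v)+F(-v)\ge0$, so its mean under this law is positive. Thus $D$ is eventually negative, a contradiction.

\emph{Step 2. Identities for three moments.} Put
\[
\zeta=\gamma g(y-1),\qquad U=\frac{2\phi}\gamma g(y^2-1)=2\kappa\zeta(y+1),\qquad\nu=\frac{h-B}g=H-\zeta+\kappa\zeta^2(y+2).
\]
Then $D=\gamma g^2y(1-U)$. So $0\le U<1$ on $[0,T^*)$, and $U\to1$ as $\tau\uparrow T^*$ by Theorem \ref{thm:ode}. Also $\kappa\zeta(y+2)\le3U/4$, which gives $H-\zeta\le\nu\le H$. With $G=H/(\gamma gy)$, direct differentiation yields
\begin{gather}
f=\frac{\nu}{\gamma gy(1-U)},\qquad U'=(r+\theta f)U+\frac{4\kappa\theta\nu^2}{\gamma g(1-U)^2},\label{U}\\
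G-1\le(1-U)f\le G,\qquad G'=\tfrac\xi2\theta f^2(1-U)-G(r+\theta f+\theta f^2).\label{G}
\end{gather}
Finally, $\zeta'=(r+\theta f)\zeta+\gamma\theta f^2gy$. Comparing with \eqref{H}, we see that
\begin{equation}\label{Hz}
H\le1+\xi\zeta/2\quad\text{as long as } f\ge0 .
\end{equation}

\emph{Step 3. Proof of (i).} If $G\ge G_0$, then \eqref{G} gives $f\ge0$ and $G'\le0$. Since $G(0)=1/\gamma$, we have $G\le G_0$ throughout. While $U\le1/2$, it follows that $|f|\le2G_0$, and hence
\[
U\le\frac{2\phi}{\gamma}gy^2\le\frac{2\phi}\gamma e^{(r+10\theta G_0^2)\tau}.
\]
As $U$ reaches $1/2$ before $T^*$, the lower bound follows.

For $\phi=0$, the solution exists on $[0,1]$ by Theorem \ref{thm:ode}, and $y(1)>1$. By continuous dependence, there is $\delta>0$ such that $T^*>1$ and $y(1)^2-1\ge\delta$ for all small $\phi$. Let $L=\log(1/(2\kappa))>0$. If $f<0$, then $\zeta>1$, and $U<1$ forces $y<e^L$. Since $y$ is nondecreasing and $(\log y)'=\theta f^2$, we get $\int_{\{f<0\}}\theta f^2\dd\tau\le L$. So $\log g\ge r\tau-\sqrt{\theta\tau L}$. For $1\le\tau<T^*$, the inequality $U<1$ now gives
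\[
r\tau-\sqrt{\theta\tau L}\le L-\log(\gamma\delta).
\]
Hence $T^*\le CL$ for small $\phi$.

\emph{Step 4. Proof of (ii).} We have $\nu\ge1-\zeta+3\kappa\zeta^2\ge\nu_0>0$, so $f>0$. By \eqref{U},
\[
(1-U)U'\ge4\kappa\theta\nu yf\ge4\kappa\nu_0\theta f .
\]
Integration gives $\int_0^{T^*}\theta f\dd\tau\le1/(8\kappa\nu_0)$, and so $1\le g\le e^{r\tau+1/(8\kappa\nu_0)}$. Multiplying \eqref{U} by $(1-U)^2$ and integrating gives
\begin{equation}\label{third}
\frac13=\int_0^{T^*}(r+\theta f)U(1-U)^2\dd\tau+\frac{4\kappa\theta}\gamma\int_0^{T^*}\frac{\nu^2}g\dd\tau .
\end{equation}
Dropping the first integral proves \eqref{upper}. By \eqref{U} and Theorem \ref{thm:ode}, both $(1-U)f$ and $(1-U)^2U'$ have finite positive limits at $T^*$. Hence so do $(1-U)^3/(T^*-\tau)$ and $(T^*-\tau)^{1/3}f$.

\emph{Step 5. Proof of (iii).} As $\phi\to\infty$, \eqref{upper} gives $T^*\to0$. By Step 4, the first integral in \eqref{third} tends to zero and $g\to1$ uniformly. Since $\zeta\le1/(4\kappa)$, \eqref{Hz} gives $\nu_0\le\nu\le1+\xi/(8\kappa)$, so $\nu\to1$ uniformly. Thus $4\kappa\theta T^*/\gamma\to1/3$. \qed

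\begin{proof}[Proof of Remark \ref{rem:zero}]
The identities of Step 2 remain valid for $r=0$. The points with $f=0$ are now rest points of \eqref{ode}, so $f>0$ and $g\ge1$ throughout. While $U\le1/3$, \eqref{Hz} gives $0<\nu\le1+\zeta/2-\zeta+\zeta/4$, so $\zeta<4$. Then
\[
U\le2\kappa\zeta(2+\zeta/\gamma)<16\kappa(1+2/\gamma)\le1/3 .
\]
So $U$ never reaches $1/3$, and $T^*=\infty$ by Theorem \ref{thm:ode}.
\end{proof}

\begin{proof}[Proof of the baseline bounds in Section 5]
Here $\kappa=1/8>1/12$, so $f>0$. Since $G(0)=\xi/2=1/2$, \eqref{G} gives $G\le1/2$. While $U\le1/3$, we therefore have $f\le3/4$, $g\le e^{0.08\tau}$ and $y^2\le e^{0.045\tau}$. For $\tau\le5$, this gives
\[
U\le\tfrac12e^{0.4}(e^{0.225}-1)<0.19 .
\]
Hence $T^*>5$. On $[0,5]$ we have $\zeta\le2U<0.38$, so $\nu\ge0.62$. By \eqref{U},
\[
(y^2)'=2\theta f^2y^2\ge0.02\,(0.62)^2e^{-0.16\tau},
\]
and thus $y(5)^2-1>0.026$. For $5\le\tau<T^*$, it follows that $1>U>0.013\,e^{0.05\tau}$. Hence $T^*<87$.
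\end{proof}

\end{document}
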